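\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{cite}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\Ld}{\mathcal{L}_{data}}
\newcommand{\gd}{\mathbf{g}_{data}}
\newcommand{\gp}{\mathbf{g}_{phy}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}

\title{\textbf{Simplifying the convergence proof for\\ conflict-gated gradient scaling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conflict-gated gradient scaling (CGGS) trains a physics-informed neural network by damping the physics gradient whenever it opposes the data gradient. Golooba and Woldegerima showed that the method approaches stationarity of the data loss at the rate $O(1/T)$. Their proof combines the quadratic upper bound for smooth functions with two separate estimates of the update direction, and reconciles these estimates through a step size that depends on the gate. We obtain the same bound, with the same constant, from the mean value theorem and a single expansion. The proof needs no lemma and no estimate of the length of the update. It covers a larger range of step sizes, which is the same for every gate.
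\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) \cite{raissi} for an epidemic is trained on two losses. One measures the misfit to reported cases, and the other measures the residual of a compartmental model. Their gradients may differ greatly in size \cite{wang}, and they may point against each other, so that a weighted sum of the two vanishes while neither loss is stationary.

Several remedies use the angle between the gradients. Du et al.\ \cite{du} discard an auxiliary gradient when its cosine with the main gradient is negative, and Yu et al.\ \cite{yu} remove the conflicting component by projection. \textit{Conflict-Gated Gradient Scaling} (CGGS), due to Golooba and Woldegerima \cite{gw}, rescales the physics gradient to roughly the length of the data gradient and multiplies it by a sigmoid of the cosine. Their main result \cite[Theorem~4.7]{gw} is an $O(1/T)$ bound on the smallest squared data gradient among the first $T$ iterates.

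Their proof, the only one we know of, is already elementary. However, it estimates the slope and the length of the update separately, and the two estimates have their worst cases in opposite regimes. Keeping the two quantities together shortens the argument and allows a more basic analytic tool to finish it.

This note makes two contributions:
\begin{enumerate}
    \item We prove the convergence theorem at full strength by one chain of inequalities, starting from the mean value theorem (Theorem~\ref{thm:main}).
    \item As a by-product, we show that the $O(1/T)$ rate persists for all step sizes below $1/L$, and that no larger threshold works for all gates (Proposition~\ref{prop:range}).
\end{enumerate}

\section{Mathematical formulation}

\subsection{The update rule}

Let $\theta_t \in \mathbb{R}^n$ be the parameters at step $t$, and write $\gd = \nabla \Ld(\theta_t)$ and $\gp = \nabla \mathcal{L}_{ODE}(\theta_t)$ for the gradients of the data and physics losses. Their cosine similarity is
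\[
S_{cos} = \frac{\langle \gd, \gp\rangle}{\|\gd\|\,\|\gp\|}.
\]
If either gradient vanishes we set $S_{cos} = 0$; the update below does not depend on this choice. Fix a gate sharpness $\kappa$, a regularization $\epsilon > 0$ and a step size $\eta > 0$, and let $\sigma(x) = 1/(1+e^{-x})$. The theorem of \cite{gw} concerns the iteration
\begin{equation}\label{eq:update}
\theta_{t+1} = \theta_t - \eta\,\bd(t), \qquad
\bd(t) = \gd + \lambda(t)\,\gp, \qquad
\lambda(t) = \frac{\|\gd\|}{\|\gp\| + \epsilon}\,\sigma(\kappa S_{cos}).
\end{equation}

\subsection{The descent constant}

As in \cite{gw}, the gate enters the rate through
\begin{equation}\label{eq:M}
M_\kappa = \max_{s \in [0,1]} s\,\sigma(-\kappa s), \qquad c = 1 - M_\kappa .
\end{equation}
Both numbers lie in $(0,1)$, because $0 < \sigma < 1$.

\section{Proposed proof: a single expansion}

\subsection{Differentiation from prior art}

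The closest earlier arguments, and what we take from them, are the following.
\begin{itemize}
    \item \textbf{Vs.\ the original proof \cite{gw}:} Lemma~4.5 there establishes the two estimates $\langle \gd, \bd(t)\rangle \geq c\|\gd\|^2$ and $\|\bd(t)\| \leq 2\|\gd\|$. These are inserted into the quadratic upper bound for $L$-smooth functions \cite{nesterov}, and the restriction $\eta \leq c/(4L)$ absorbs the second into the first. The same scheme, for general biased gradients, appears in \cite[Theorem~3]{zoo}. We keep only the scalar observation that leads to the definition of $M_\kappa$, and we prove it where it is used.

    \item \textbf{Vs.\ relative-error analysis \cite{as, bhrs}:} Expanding the first- and second-order terms together is a familiar device for biased gradients. Applied directly to $\bd(t)$, the bound of Ajalloeian and Stich \cite[Section~4]{as} gives $1 - \sigma(\kappa)^2$ in place of $c$ for $\kappa \geq 0$, which is about $0.013$ instead of $0.94$ at $\kappa = 5$. One can recover $c$ by first checking that $\bd(t)$ satisfies the two inequalities defining the class $\mathbb{B}^2(c,2)$ of Beznosikov et al.\ \cite[Section~2.1]{bhrs}, and then using their rescaling theorem to pass to $\bd(t)/2$. The algebra in \eqref{eq:chain} below is equivalent to the resulting error bound for $\bd(t)/2$. We reach it directly and use neither theorem.

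    \item \textbf{Vs.\ plain gradient descent \cite{armijo}:} Deducing sufficient decrease from the mean value theorem is classical, and is found in Armijo's analysis of the gradient method. It gives up a factor of two in the second-order term. Our observation is that for CGGS it still yields exactly the constant of \cite{gw}.
\end{itemize}

\subsection{Convergence analysis}

We use the first two of the three assumptions of \cite{gw}.

\begin{assumption}[Smoothness]\label{ass:smooth}
The loss $\Ld$ is differentiable on $\mathbb{R}^n$, and $\nabla\Ld$ is Lipschitz with constant $L > 0$.
\end{assumption}

\begin{assumption}[Bounded below]\label{ass:bounded}
The infimum $\mathcal{L}^*$ of $\Ld$ is finite.
\end{assumption}

\begin{thm}[Convergence of CGGS]\label{thm:main}
Under Assumptions~\ref{ass:smooth} and \ref{ass:bounded}, if $0 < \eta \leq 1/(4L)$, then for every $T \geq 1$ the iteration \eqref{eq:update} satisfies
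\begin{equation}\label{eq:rate}
\min_{0 \leq t < T} \|\nabla\Ld(\theta_t)\|^2 \;\leq\; \frac{2\bigl(\Ld(\theta_0) - \mathcal{L}^*\bigr)}{c\,\eta\,T}.
\end{equation}
Hence, for any $\delta > 0$, an iterate with $\|\nabla\Ld(\theta_t)\|^2 \leq \delta$ occurs within $O(1/\delta)$ steps.
\end{thm}

\begin{proof}
Fix $t$ and write $\bg, \bd, S$ for $\gd, \bd(t), S_{cos}$. By \eqref{eq:update}, the vector $\bd - \bg$ has length $r\|\bg\|$ and inner product $rS\|\bg\|^2$ with $\bg$, where $r = \sigma(\kappa S)\,\|\gp\|/(\|\gp\| + \epsilon)$. Since $0 \leq r \leq \sigma(\kappa S)$, we have $r^2 \leq 1$ and $rS \geq -M_\kappa$ (for negative $S$, take $s = -S$ in \eqref{eq:M}).

By the mean value theorem, $\Ld(\theta_t) - \Ld(\theta_{t+1}) = \eta\,\langle \nabla\Ld(\xi), \bd\rangle$ for some $\xi$ on the segment from $\theta_t$ to $\theta_{t+1}$. Here $\|\nabla\Ld(\xi) - \bg\| \leq L\eta\|\bd\| \leq \|\bd\|/4$, so by Cauchy--Schwarz
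\begin{equation}\label{eq:chain}
\frac{\Ld(\theta_t) - \Ld(\theta_{t+1})}{\eta}
\;\geq\; \langle \bg, \bd\rangle - \frac{\|\bd\|^2}{4}
\;=\; \frac{3 + 2rS - r^2}{4}\,\|\bg\|^2
\;\geq\; \frac{1 - M_\kappa}{2}\,\|\bg\|^2 .
\end{equation}
The first $T$ decreases of the loss add up to at most $\Ld(\theta_0) - \mathcal{L}^*$, so one of them is at most $(\Ld(\theta_0) - \mathcal{L}^*)/T$. At that step, \eqref{eq:chain} gives \eqref{eq:rate}.
\end{proof}

Theorem~4.7 of \cite{gw} asserts \eqref{eq:rate} for $\eta \leq c/(4L)$. Since $c < 1$, it is contained in Theorem~\ref{thm:main}. Its third assumption, that the gradients stay bounded, is not needed here and is not essential to the original argument either.

\begin{remark}[Why one expansion suffices]
In units of $\|\bg\|^2$, the slope $\langle \bg,\bd\rangle$ equals $1 + rS$ and the squared length $\|\bd\|^2$ equals $1 + 2rS + r^2$. A conflict that lowers the slope therefore also shortens the step, and the equality in \eqref{eq:chain} keeps this cancellation. Separate estimates pair the slope of a conflicting step with the length of a fully aligned one. Combined with the mean value theorem, they give only the coefficient $c - 4L\eta$, which is zero at $\eta = c/(4L)$. This is why the original route needs the sharper quadratic bound and ours does not.
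\end{remark}

\begin{remark}[Small gradients]
The proof of Lemma~4.5 in \cite{gw} supposes that $\|\gd\|\,\|\gp\| > \epsilon$. Our proof has no such proviso and includes vanishing gradients. The pseudocode in \cite{gw} computes the cosine with the denominator $\max(\|\gd\|\,\|\gp\|, \epsilon)$, which gives $S_{cos}$ whenever the proviso holds. Otherwise it still gives the sign of $S_{cos}$, so for $\kappa \geq 0$ the gate is at most $1/2$ under conflict and $rS \geq -1/2$. The proof thus covers that variant unconditionally, with $c$ replaced by $1/2$.
\end{remark}

\section{Discussion: the range of step sizes}

This section is not needed for Theorem~\ref{thm:main}. It records what the same expansion gives when the mean value theorem is replaced by integration along the step.

\begin{proposition}[Step-size threshold]\label{prop:range}
Under Assumptions~\ref{ass:smooth} and \ref{ass:bounded}, if $0 < \eta < 1/L$, then for every $T \geq 1$
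\[
\min_{0 \leq t < T} \|\nabla\Ld(\theta_t)\|^2 \;\leq\; \frac{\Ld(\theta_0) - \mathcal{L}^*}{c\,\eta\,(1 - L\eta)\,T}.
\]
In particular, \eqref{eq:rate} holds for all $\eta \leq 1/(2L)$. For each $\eta > 1/L$, there are a sharpness $\kappa > 0$, a starting point and losses satisfying both assumptions for which $\|\nabla\Ld(\theta_t)\| \geq L$ at every step.
\end{proposition}

\begin{proof}
Keep the notation of the previous proof and put $h = L\eta$. For $\tau \geq 0$, smoothness gives $\langle \nabla\Ld(\theta_t - \tau\bd), \bd\rangle \geq \langle \bg,\bd\rangle - L\tau\|\bd\|^2$. If $h < 1$, averaging over $\tau \in [0,\eta]$ yields
\[
\frac{\Ld(\theta_t) - \Ld(\theta_{t+1})}{\eta}
\;\geq\; \Bigl((1-h)(1 + rS) + \frac{h}{2}\,(1 - r^2)\Bigr)\|\bg\|^2
\;\geq\; c\,(1-h)\,\|\bg\|^2,
\]
and we sum as before.

If $h > 1$, take $n = 1$, $\Ld(\theta) = L\theta^2/2$, $\mathcal{L}_{ODE}(\theta) = K\theta^2/2$ and $\theta_0 = 1$. Choose $\kappa, K > 0$ so large that $r_0 = \sigma(\kappa)K/(K+\epsilon)$ satisfies $h(1 + r_0) \geq 2$. Whenever $|\theta_t| \geq 1$, we have $S = 1$ and $r \geq r_0$, so $|\theta_{t+1}| = |1 - h(1+r)|\,|\theta_t| \geq 1$. By induction, $|\nabla\Ld(\theta_t)| = L|\theta_t| \geq L$ for all $t$.
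\end{proof}

\section{Conclusion}

The convergence of CGGS comes down to the scalar inequality $3 + 2rS - r^2 \geq 2c$, in which $r$ is the relative length of the gated physics term and $S$ is its cosine with the data gradient. The mean value theorem turns this inequality into the bound of \cite{gw}, for a range of step sizes that does not depend on the gate.

\paragraph{Limitations and future work:}
Like the theorem it reproves, our result concerns the instantaneous weight and stationarity of the data loss alone. The full training algorithm of \cite{gw} also averages the weight over time and adds a penalty for logical constraints. With either feature, the vector added to $\gd$ can be longer than $\gd$, so a different argument would be required.

\end{document}
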